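# On the Optimality of Infinite-Horizon Competitive Programs: a Direct Proof

Claude

*Autonomous unpublished manuscript*

Dasgupta and Mitra (1999a) showed that competitive programs are optimal in a growth model with a productive Leontief technology and a limited supply of labor. Their proof bounds the wage, derives a transversality condition and, when utilities are undiscounted, passes through the golden rule and the theory of good programs. We replace these steps by one explicit comparison program, which follows a rival for a long time and then rejoins the given program. The proof requires only that utility be continuous and, in the undiscounted case, strictly concave. The monotonicity and Inada conditions of the original theorem are not needed.

*Keywords:* optimal programs, competitive conditions, finite-horizon optimality, Leontief model.

*JEL classification:* C61, D90, O41.

## 1 Introduction

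It has been understood since Malinvaud (1953) that a program may be faultless over every finite horizon and still accumulate too much capital. Period-by-period maximization of profit and utility is therefore usually supplemented by a transversality condition on the long-run value of stocks.

Dasgupta and Mitra (1999a, Theorems 2 and 4) discovered that the simple linear model with a limiting primary factor needs no such supplement. They prove this by showing that the transversality condition holds automatically. Inada conditions make a competitive program interior, and complementary slackness then gives a recursion for its prices. An argument by contradiction bounds the current wage, and the recursion turns this into a bound on prices. In the undiscounted case they go on to construct a golden-rule equilibrium by the Kuhn–Tucker theorem, to show that consumption on good programs converges to it, and to show that all other programs are bad.

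This paper proves the same theorems without any of these steps. Prices appear once, in the usual telescoping sum which shows that a competitive program is optimal between its own endpoints. We then write down a program which imitates an arbitrary rival up to a date $T$ and rejoins the competitive program $N$ periods later. In the discounted case it only remains to let $T\to\infty$. In the undiscounted case we apply the construction either to the rival or to the average of the two programs.

The argument also needs fewer hypotheses. Dasgupta and Mitra (1999a, footnote 8) suggest that their monotonicity and Inada conditions might be dispensable under discounting, and leave the undiscounted case undecided. We do without them in both cases.

Several ingredients come from earlier work. The fact that remote output requires very little present input also drives the wage bound of Dasgupta and Mitra (1999a). Inequality (2) below is the finite form of their Lemma 1, whose proof they trace to Majumdar (1974). Comparing paths by reaching one from another is central to McKenzie (1976), who also works without a stationary optimal path. Our averaging step is a price-free version of the value-loss argument of turnpike theory (see Gale, 1967; McKenzie, 1976, 1986).

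The work closest in spirit is Dasgupta and Mitra (1999b), where competitive programs are shown to be optimal for technologies satisfying a reachability condition.¹ Grinold (1971) gives conditions for the sufficiency of the Kuhn–Tucker conditions under linear constraints, and a horizon theorem for Leontief constraints. Khan and Zaslavski (2009) study programs that are optimal over all finite horizons in the Robinson–Solow–Srinivasan model. Our contribution is the comparison program (7). It starts from the given initial stock, so it compares utilities directly and leaves no price to be estimated.

Sect. 2 sets out the model. Sect. 3 states the results and explains them informally. The appendix contains complete proofs, which use no result from the works just cited.

> ¹ The step-by-step comparison above is with Dasgupta and Mitra (1999a). We have not had at hand the full text of their (1999b), or the 1991 working paper mentioned in their footnote 8.

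## 2 Preliminaries

### 2.1 The Model

There are $n$ produced goods, and one unit of labor is available in each period. The data are a technology set $\Omega$, a utility function $u$, and a discount factor $\delta$. The following assumptions are in force throughout.²

*Assumption 1:* $\Omega=\{(x,y)\in\mathbf R^n_+\times\mathbf R^n_+ : x\ge Ay,\ by\le 1\}$, where $A$ is an $n\times n$ matrix and $b\in\mathbf R^n$.

*Assumption 2:* $A\ge0$ and $b\gg0$.

*Assumption 3:* $A\hat y\ll\hat y$ for some $\hat y\gg0$.

*Assumption 4:* $u$ is a continuous real function on $\mathbf R^n_+$.

*Assumption 5:* $\delta\in(0,1]$.

These are implied by Assumptions 1–5 of Dasgupta and Mitra (1999a). We fix $\lambda\in(0,1)$ with $A\hat y\le\lambda\hat y$. Since only utility differences matter, we take $u(0)=0$.

> ² Vector inequalities are coordinatewise, and $\gg$ means strict inequality in every coordinate. The coordinatewise minimum of $c$ and $c'$ is written $c\wedge c'$.

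### 2.2 Programs

Fix any initial stock $\tilde y\in\mathbf R^n_+$. A *program* from $\tilde y$ consists of inputs $x(t)$, outputs $y(t)$, and consumptions $c(t)=y(t)-x(t)\ge0$, with $y(0)=\tilde y$ and $(x(t),y(t+1))\in\Omega$ for $t\ge0$. Eliminating $x(t)$, we may regard a program as a nonnegative sequence $\langle y(t),c(t)\rangle$ with $y(0)=\tilde y$ and

$$y(t)\ge c(t)+Ay(t+1),\qquad by(t+1)\le1\qquad\text{for } t\ge0. \tag{1}$$

The average of two programs is thus a program. Repeated substitution in (1) gives

$$y(t)\ \ge\ \sum_{s=t}^{S-1}A^{s-t}c(s)+A^{S-t}y(S)\qquad\text{for } 0\le t\le S. \tag{2}$$

Because $b\gg0$ and $\hat y\gg0$, we can choose $\beta$ so that the box $K=\{y:0\le y\le\beta\hat y\}$ contains $\tilde y$ and every $y\ge0$ with $by\le1$. All outputs and consumptions of programs from $\tilde y$ then lie in $K$. Let $B$ be the maximum of $|u|$ on $K$.

### 2.3 Optimal and Competitive Programs

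Let $\langle y(t),c(t)\rangle$ be a program from $\tilde y$. Any program $\langle y'(t),c'(t)\rangle$ from the same stock will be called a *rival*. Its gain over the first $T$ periods is

$$D(T)=\sum_{t=0}^{T-1}\delta^t\,[u(c'(t))-u(c(t))]. \tag{3}$$

The program $\langle y(t),c(t)\rangle$ is *optimal* if every rival satisfies

$$\limsup_{T\to\infty}D(T)\le0. \tag{4}$$

For $\delta<1$ this means that it maximizes the discounted sum of utilities. For $\delta=1$ it is the overtaking criterion used by Dasgupta and Mitra.³ The program is *finitely optimal* if $D(S)\le0$ for every $S\ge1$ and every rival with $y'(S)=y(S)$.

The program is *competitive* if there are prices $p(t)\in\mathbf R^n_+$ such that, for $t\ge0$,

$$\delta^tu(c(t))-p(t)c(t)\ \ge\ \delta^tu(c)-p(t)c\qquad\text{for all } c\ge0, \tag{5}$$

$$p(t+1)y(t+1)-p(t)x(t)\ \ge\ p(t+1)y-p(t)x\qquad\text{for all }(x,y)\in\Omega. \tag{6}$$

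The following standard fact is all that we need to know about prices.

*Lemma 1:* A competitive program is finitely optimal.

> ³ The sum in their displayed definition begins at $t=1$. This is evidently a misprint, since their equivalent formulation and their proofs begin at $t=0$.

## 3 Optimality of Competitive Programs

### 3.1 Rejoining a Program

Finite optimality says nothing directly about a rival which never returns to the given program. The next result modifies an arbitrary rival so that it does return. It concerns the technology alone.

*Proposition 1:* Let $\langle y(t),c(t)\rangle$ and $\langle y'(t),c'(t)\rangle$ be programs from $\tilde y$. There is $N_0\ge1$, depending only on the technology and $\tilde y$, with the following property. For all integers $N\ge N_0$ and $T\ge1$, some program from $\tilde y$ has output $y(S)$ at date $S=T+N$, and before that date consumes

$$d(t)=\begin{cases}\bigl(1-(S-t)^{-2}\bigr)\,c'(t) & \text{for } 0\le t<T,\\[3pt] \bigl(1-N^{-2}\bigr)\,\bigl(c(t)\wedge c'(t)\bigr) & \text{for } T\le t<S.\end{cases} \tag{7}$$

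The idea is as follows. To deliver $y(S)$ at date $S$, one must hold the reserve $A^ky(S)$ at date $S-k$. This reserve shrinks geometrically in $k$. For large $k$, cutting the rival back by the fraction $1/k^2$ therefore releases enough labor to produce it. In the last $N$ periods the reserve is no longer small. There, however, we consume no more than the given program does, and so need no more labor than it uses.

If $\langle y(t),c(t)\rangle$ is finitely optimal, Proposition 1 gives at once

$$\sum_{t=0}^{S-1}\delta^t\,[u(d(t))-u(c(t))]\ \le\ 0. \tag{8}$$

Both theorems are consequences of this inequality.

### 3.2 The Discounted Case

*Theorem 1:* Under Assumptions 1–5, let $\delta<1$. Then every finitely optimal program, and hence every competitive program, from any $\tilde y\in\mathbf R^n_+$ is optimal.

This contains Theorem 2 of Dasgupta and Mitra (1999a). As $T$ grows, the cut made at any fixed date vanishes, and the last $N$ periods are discounted away. In the limit, (8) compares the given program with the rival itself.

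### 3.3 The Undiscounted Case

*Theorem 2:* Under Assumptions 1–5, let $\delta=1$ and let $u$ be strictly concave. Then every finitely optimal program, and hence every competitive program, from any $\tilde y\in\mathbf R^n_+$ is optimal.

This contains Theorem 4 of Dasgupta and Mitra (1999a). The fractions cut in (7) add up to at most $2/N$, whatever $T$ may be. Apart from this small loss, the only cost of rejoining is that of consuming $c(t)\wedge c'(t)$ instead of $c(t)$ for $N$ periods. By (8), no rival can gain more than it would cost to rejoin.

If $c'(t)-c(t)\to0$, this cost becomes negligible. If not, strict concavity gives the average of the two programs half the rival's gain plus an unbounded bonus. But the average is itself a rival, whose gain is bounded above. The original rival must therefore fall infinitely far behind.

*Remark 1:* Concavity alone would not suffice in Theorem 2. Let $n=2$, $Ay=(y_1/2+y_2/4,\,0)$, $b=(1/2,\,3/4)$, and $u(c)=c_1+c_2$. The stationary program $y(t)=(2,0)$, $c(t)=(1,0)$ is competitive at $p(t)=(1,1)$, since it earns profit $1$ and any $(x,y)\in\Omega$ earns at most $by\le1$. The rival with $y'(t)=(1,\,2/3)$ for $t\ge1$ can consume $(4/3,\,0)$ at date $0$ and $(1/3,\,2/3)$ thereafter. It has $D(T)=1/3$ for all $T\ge1$.

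## 4 Conclusion

In the simple linear model with limited labor, any rival can be steered back to a given program within a fixed number of periods, after a small sacrifice in the preceding ones. This is enough to carry optimality from finite horizons to the infinite horizon, provided that utility is continuous and is either discounted or strictly concave. The bounds on wages and prices found by Dasgupta and Mitra keep their own interest, but the optimality theorems do not depend on them.

## Appendix

*Proof of Lemma 1:* For any rival, (5) and then (6) give

$$\begin{aligned}\delta^t[u(c'(t))-u(c(t))]&\le p(t)[y'(t)-y(t)]-p(t)[x'(t)-x(t)]\\ &\le p(t)[y'(t)-y(t)]-p(t+1)[y'(t+1)-y(t+1)].\end{aligned}$$

Sum over $0\le t<S$. Since $y'(0)=y(0)$, the right side telescopes to zero when $y'(S)=y(S)$. □

*Proof of Proposition 1:* For $y\in K$ we have $k^2A^ky\le k^2\lambda^k\beta\hat y$, which tends to zero as $k\to\infty$. Hence there is $N_0\ge1$ such that, for all $k\ge N_0$,

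$$bA^ky\le k^{-2}\ \text{ for all } y\in K,\qquad\text{and}\qquad A^ky(k)\le k^{-2}\tilde y. \tag{9}$$

In the second inequality, the limit takes care of the coordinates in which $\tilde y$ is positive. In the others both sides vanish, because $0\le A^ky(k)\le\tilde y$ by (2).

Given $N\ge N_0$ and $T\ge1$, define

$$z(t)=\sum_{s=t}^{S-1}A^{s-t}d(s)+A^{S-t}y(S)\qquad\text{for } 0\le t\le S.$$

Then $z(t)\ge0$, $z(S)=y(S)$, and $z(t)=d(t)+Az(t+1)$ for $t<S$.

If $T\le t\le S$, then $d(s)\le c(s)$ for $t\le s<S$. So (2) gives $z(t)\le y(t)$, and hence $bz(t)\le1$.

If $0\le t<T$, put $k=S-t>N$. Then $d(s)\le(1-k^{-2})c'(s)$ for $t\le s<S$. So (2), applied to the rival, gives

$$z(t)\le(1-k^{-2})\,y'(t)+A^ky(S).$$

For $t\ge1$, the first inequality in (9) now yields $bz(t)\le1$. For $t=0$, where $k=S$, the second yields $z(0)\le\tilde y$.

Thus the outputs $\tilde y,z(1),\dots,z(S-1),y(S),y(S+1),\dots$ and the consumptions $d(0),\dots,d(S-1),c(S),c(S+1),\dots$ satisfy (1). They form the required program. □

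*Proof of Theorem 1:* Take any rival, fix $N=N_0$, and let $T\to\infty$ in (8). For each fixed $t$ we have $d(t)\to c'(t)$, and so $u(d(t))\to u(c'(t))$. The $t$-th term of (8) is at most $2B\delta^t$ in absolute value. By dominated convergence, $\sum_{t=0}^\infty\delta^t[u(c'(t))-u(c(t))]\le0$, which is (4). □

*Proof of Theorem 2:* For $c\in K$ and $0\le\varepsilon\le1$, concavity and $u(0)=0$ give

$$u((1-\varepsilon)c)\ge(1-\varepsilon)u(c)\ge u(c)-\varepsilon B.$$

The fractions $\varepsilon$ occurring in (7) add up to $\sum_{k=N+1}^{S}k^{-2}+N\cdot N^{-2}\le2/N$. Hence (8) yields, for every rival, every $N\ge N_0$, and every $T\ge1$,

$$D(T)\ \le\ \frac{2B}{N}+\sum_{t=T}^{T+N-1}\bigl[u(c(t))-u(c(t)\wedge c'(t))\bigr]. \tag{10}$$

Suppose first that $c'(t)-c(t)\to0$. Since $u$ is uniformly continuous on $K$, the sum in (10) tends to zero as $T\to\infty$ with $N$ fixed. Thus $\limsup_{T\to\infty}D(T)\le2B/N$ for every $N\ge N_0$, and (4) follows.

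Otherwise, since $K$ is compact, $c(t)$ and $c'(t)$ converge to distinct limits along some common subsequence. By continuity and strict concavity, the nonnegative numbers

$$g(t)=u\Bigl(\frac{c(t)+c'(t)}2\Bigr)-\frac{u(c(t))+u(c'(t))}2$$

have a positive limit along that subsequence, so $\sum_{t=0}^\infty g(t)=\infty$. Now apply (10), with $N=N_0$, to the average of the two programs in place of the rival. This gives

$$\frac12D(T)+\sum_{t=0}^{T-1}g(t)\ \le\ \frac{2B}{N_0}+2BN_0\qquad\text{for all } T\ge1.$$

Hence $D(T)\to-\infty$, and (4) holds again. □
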